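\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\tm}{\tau_{\mathrm{max}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

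\title{Controllability of Low-Thrust Keplerian Motion\\
by Slow Deformation of Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the controllability results of Chen and Chitour
for a satellite which can thrust in every direction and whose mass is only
required to stay positive. Any positive maximum thrust suffices for a transfer
between elliptic orbits lying above the atmosphere. Orbital insertion with a
given initial mass, and de-orbit with a given final mass, are possible exactly
when the maximum thrust exceeds a positive limiting value. The proof consists
in writing down two curves, a slowly deformed ellipse and a short parabola, and
reading off the thrust from Newton's law. One point of the original statement
has to be corrected: if the initial mass is given in the de-orbit problem and
the final mass is free, then the limiting value is zero.
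\end{abstract}

\tableofcontents

\section{Introduction}

A satellite with negative energy and nonzero angular momentum, attracted by the
Earth alone, runs periodically along an ellipse. It changes its orbit by
expelling mass. An electric engine does this economically but delivers a very
small force, so one wants to know which manoeuvres remain possible under a
given bound on the thrust. The answer depends on whether the ellipses involved
meet the atmosphere. In the orbital transfer problem (OTP) neither the initial
nor the final ellipse does. In the orbital insertion problem (OIP) the initial
one does, and in the de-orbit problem (DOP) the final one does. In all three,
the satellite itself has to stay above the atmosphere.

Controllability in the elliptic region, without an atmosphere, was established
in Refs.~\cite{CN,BCT}. The standard argument applies the theorem that a
bracket generating system with recurrent drift is controllable
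(Refs.~\cite{Bonnard,Jurdjevic}). For periodic drifts, Ref.~\cite{CDHP} extends
that theorem to more general control sets by means of an open mapping lemma.
Lyapunov feedback gives asymptotic convergence to a target orbit and can
accommodate a constraint on the perigee (Refs.~\cite{CCM,KGT}). The three
problems above were studied by Chen and Chitour in Ref.~\cite{CC}. Their main
result (Corollaries~1--3 there) says that OTP is solvable for every positive
maximum thrust, and that OIP and DOP are solvable precisely above a positive
limiting thrust. For OTP they check a rank condition for the system linearized
along a periodic orbit, invoke a local controllability theorem, and chain local
transfers along a path built in equinoctial elements. For OIP they integrate a
spiral trajectory, and for DOP they reverse time.

The present proof needs no Lie brackets, linearized system, open mapping
argument or chain of local transfers. Apart from calculus, it uses Kepler's
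laws and the regular dependence of solutions of differential equations on their
data. A whole transfer is given by one formula, Eq.~(\ref{EQ:slow}), and is
verified by differentiating twice. The formula also bounds the fuel
independently of the maximum thrust. It therefore works for the time-reversed
system, whose mass grows, and OIP and DOP become a single statement. We also
prove that these two problems have no solution \emph{at} the limiting thrust,
which is stated in Ref.~\cite{CC} without an argument.

The ideas behind the formula are known in other settings. Recovering the
control from a prescribed curve is the simplest case of flatness
(Ref.~\cite{FLMR}). It underlies shape-based trajectory design, where curves
with interpolated orbital elements are used to compute low-thrust transfers
(Refs.~\cite{DPV,NV,PL}); these are the closest constructions known to us. Such
elements are non-osculating, as in Refs.~\cite{EG,Gurfil}. Moving slowly
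through a family of steady regimes is the method of quasi-static deformation
(Ref.~\cite{CT}). Our contribution is to turn these ideas into a short and
complete proof of controllability.

The results for OTP and OIP are obtained as stated in Ref.~\cite{CC}. For DOP,
Corollary~3 of Ref.~\cite{CC} attaches a positive limiting value to the
\emph{initial} mass, whereas time reversal attaches it to the \emph{final}
mass. We settle both versions. The limiting value is positive when the final
mass is given. It is zero when only the initial mass is given, so that part~2)
of that corollary, read literally, is false.

Section~\ref{SE:Notation} sets up the model and lists the classical facts that
we use. Section~\ref{SE:Controllability} contains the proof, for OTP, OIP and
DOP in turn. Section~\ref{SE:Example} gives the example which settles DOP with
a given initial mass, and Section~\ref{SE:Conclusion} concludes.

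\section{Notations and definitions}\label{SE:Notation}

\subsection{Dynamics}

Fix the gravitational constant $\mu>0$ and put $\bg(\br)=-\mu\br/\|\br\|^3$.
Position and velocity form a point $\bx=(\br,\bv)$ of
$\cX=(\R^3\setminus\{0\})\times\R^3$, and $m>0$ is the mass. For $b\in\R$,
consider
\begin{equation}
\Sigma_b:\qquad \dot{\br}=\bv,\qquad
\dot{\bv}=\bg(\br)+\frac{\bt}{m},\qquad \dot m=-b\,\|\bt\|,
\end{equation}
where the thrust $\bt(\cdot)$ is bounded and measurable with values in $\R^3$.
A trajectory is an absolutely continuous solution with values in
$\cX\times(0,\infty)$. The satellite obeys
$\Sigma_{\mathrm{sat}}=\Sigma_\beta$, where $\beta>0$ is a fixed constant of
the engine. Negative values of $b$ will serve for time reversal.

The right-hand side is locally Lipschitz in $(\bx,m,\bt)$, so Gronwall's
inequality gives the following standard fact.

\begin{property}[Continuous dependence]\label{PY:continuity}
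Consider a trajectory of $\Sigma_b$ on $[0,t_f]$ with thrust $\bt$, and let
$\bt_n\to\bt$ uniformly on $[0,t_f]$. The trajectories with thrust $\bt_n$ and
the same initial condition exist on $[0,t_f]$ for large $n$ and converge
uniformly to the given one.
\end{property}

\subsection{Uncontrolled motion}

Let $\gamma_{\bx}(t)$ be the solution of $\dot{\br}=\bv$, $\dot{\bv}=\bg(\br)$
with $\gamma_{\bx}(0)=\bx$. It is a smooth function of $(t,\bx)$. The energy,
angular momentum and Laplace vector are
\[
E=\frac{\|\bv\|^2}{2}-\frac{\mu}{\|\br\|},\qquad \bh=\br\times\bv,\qquad
\bL=\bv\times\bh-\mu\frac{\br}{\|\br\|},
\]
and the periodic region is the open set $\cP=\{\bx\in\cX: E<0,\ \bh\neq0\}$.

\begin{property}[Kepler's laws, Ref.~\cite{Curtis}]\label{PY:Kepler}
For $\bx\in\cP$, the orbit $\gamma_{\bx}$ stays in $\cP$ and is periodic. Its
period and its perigee distance, i.e., the minimum of $\|\br\|$ along it, are
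\[
t_p(\bx)=\frac{2\pi\mu}{(-2E)^{3/2}},\qquad
r_p(\bx)=\frac{\|\bh\|^2}{\mu+\|\bL\|}.
\]
The orbits in $\cP$ with perigee distance $q$ are exactly those which pass
through a point
\begin{equation}\label{EQ:perigee}
\Big(q\,Q_1,\ \sqrt{\mu(1+e)/q}\;Q_2\Big),\qquad 0\le e<1,\quad Q\in SO(3),
\end{equation}
where $Q_1,Q_2$ are the first two columns of $Q$. The case $e=0$ is that of a
circle.
\end{property}

\subsection{Admissible trajectories and controlled problems}

Let $r_c>0$ be the outer radius of the atmosphere. Following Ref.~\cite{CC},
the admissible, stable and unstable regions are
\[
\cA=\{\bx\in\cP:\|\br\|>r_c\},\quad
\cP^+=\{\bx\in\cP:r_p(\bx)>r_c\},\quad
\cP^-=\{\bx\in\cA:r_p(\bx)<r_c\}.
\]
(Ref.~\cite{CC} also asks that the apogee distance exceed $r_c$ in $\cP^-$,
which is automatic.) By Property~\ref{PY:Kepler}, the sets $\cP^+\subset\cA$
are open, and $\cP^+$ is invariant under the uncontrolled motion. All three
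regions are invariant under $\bx=(\br,\bv)\mapsto\bar{\bx}=(\br,-\bv)$.

\begin{definition}[Admissible trajectory]
Let $\tm>0$. A trajectory of $\Sigma_b$ on a finite interval $[0,t_f]$ is
$\tm$-admissible if $\bx(t)\in\cA$ and $\|\bt(t)\|\le\tm$ throughout.
\end{definition}

\begin{definition}[OTP, OIP and DOP]
Each of these problems asks for a $\tm$-admissible trajectory of
$\Sigma_{\mathrm{sat}}$ from $\bx_i$ to $\bx_f$, with free final time. The pair
$(\bx_i,\bx_f)$ lies in $\cP^+\times\cP^+$ for OTP, in $\cP^-\times\cP^+$ for
OIP, and in $\cP^+\times\cP^-$ for DOP.
\end{definition}

\begin{remark}\label{RE:mass}
The mass is only required to stay positive, as in Definitions~9 and~10 of
Ref.~\cite{CC}. A dry mass $M_0>0$ appears in that paper, but it is chosen
after the trajectory (Lemma~1 there). It could not be fixed beforehand for all
initial masses, since a satellite of mass $M_0$ can only coast.
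\end{remark}

\section{Controllability}\label{SE:Controllability}

By an \emph{arc} we mean a curve $\bx=(\br,\dot{\br}):[0,t_f]\to\cX$ with
$\br$ smooth. Its \emph{control acceleration} is $\bu=\ddot{\br}-\bg(\br)$.
Every arc can be flown.

\begin{lemma}\label{LE:arc}
For every arc, every $b\in\R$ and every $m_0>0$, the formulas
\begin{equation}\label{EQ:mass}
m(t)=m_0\exp\Big(-b\int_0^t\|\bu(t')\|\,dt'\Big),\qquad \bt(t)=m(t)\,\bu(t)
\end{equation}
make $(\bx,m)$ a trajectory of $\Sigma_b$ with initial mass $m_0$.
\end{lemma}
\begin{proof}
The mass is positive and the thrust is continuous. Moreover
$\ddot{\br}=\bg(\br)+\bt/m$ and $\dot m=-bm\|\bu\|=-b\|\bt\|$.
\end{proof}

\begin{lemma}[Connectedness of $\cP^+$]\label{LE:connected}
Any two points of $\cP^+$ are joined by a smooth path $\bc:[0,1]\to\cP^+$ which
is constant near $0$ and near $1$.
\end{lemma}
\begin{proof}
The points (\ref{EQ:perigee}) with $q>r_c$ form a continuous image in $\cP^+$
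of the connected set $(r_c,\infty)\times[0,1)\times SO(3)$, and each point of
$\cP^+$ is joined to one of them by its own orbit. Thus $\cP^+$ is a connected
open subset of $\R^6$. Join the two points by a polygonal line in $\cP^+$ and
traverse it smoothly, pausing at every vertex.
\end{proof}

\subsection{Controllability for OTP}

We let the satellite revolve at the natural frequency of an ellipse while this
ellipse is slowly deformed.

\begin{proposition}\label{PR:transfer}
Let $b\in\R$, $m_0>0$, $\tm>0$ and $\bx_0,\bx_1\in\cP^+$. Then $\Sigma_b$ has a
$\tm$-admissible trajectory from $\bx_0$ to $\bx_1$, with initial mass $m_0$,
which stays in $\cP^+$.
\end{proposition}
\begin{proof}
Take a path $\bc$ from $\bx_0$ to $\bx_1$ as in Lemma~\ref{LE:connected}. Put
$\omega(s)=1/t_p(\bc(s))$, and let $\bR(\theta,s)$ be the position component of
$\gamma_{\bc(s)}(\theta/\omega(s))$. The map $\bR$ is smooth on
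$\R\times[0,1]$ and $1$-periodic in $\theta$, so each of its partial
derivatives is bounded. With subscripts for these derivatives, the equations of
the uncontrolled motion read
\[
\gamma_{\bc(s)}(\theta/\omega(s))=(\bR,\omega\bR_\theta),\qquad
\omega^2\bR_{\theta\theta}=\bg(\bR).
\]
In particular, the points $(\bR,\omega\bR_\theta)$ form a compact subset $K$ of
$\cP^+$.

For $0<\delta\le1$, consider the arc
\begin{equation}\label{EQ:slow}
\br(t)=\bR\Big(\int_0^t\omega(\delta t')\,dt',\ \delta t\Big),\qquad
0\le t\le1/\delta .
\end{equation}
The chain rule gives
\begin{equation}\label{EQ:chain}
\dot{\br}=\omega\bR_\theta+\delta\bR_s,\qquad
\bu=\ddot{\br}-\bg(\br)
=\delta\,\big(\omega'\bR_\theta+2\omega\bR_{\theta s}+\delta\bR_{ss}\big).
\end{equation}
Hence there is a constant $C$, depending only on $\bc$, such that the arc stays
within distance $C\delta$ of $K$ and $\|\bu\|\le C\delta$. Its duration is
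$1/\delta$, so $\int\|\bu\|\,dt\le C$, and the thrust given by
Lemma~\ref{LE:arc} satisfies
\[
\|\bt\|\le m_0\exp(|b|C)\,C\delta .
\]
For small $\delta$, the arc therefore lies in the open set $\cP^+$ and
$\|\bt\|\le\tm$.

Finally, $\bR_s=0$ at $s=0$ and at $s=1$. So the arc starts at $\bx_0$ and ends
on the periodic orbit $\gamma_{\bx_1}$. Coasting along this orbit brings the
satellite to $\bx_1$.
\end{proof}

\noindent The case $b=\beta$ is the first result of Ref.~\cite{CC}.

\begin{corollary}\label{CO:OTP}
OTP has a solution, contained in $\cP^+$, for every $\tm>0$, every initial mass
$m_i>0$ and all $\bx_i,\bx_f\in\cP^+$.
\end{corollary}

\subsection{Controllability for OIP}

With enough thrust, one can almost circularize the orbit before the position
has had time to change.

\begin{lemma}\label{LE:burn}
Every $\bx_0=(\br_0,\bv_0)\in\cA$ is the initial point of an arc in $\cA$ which
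ends in $\cP^+$.
\end{lemma}
\begin{proof}
The component of $\bv_0$ orthogonal to $\br_0$ is nonzero. Let $\bw$ be its
positive multiple of length $\sqrt{\mu/\|\br_0\|}$. The orbit of $(\br_0,\bw)$
is a circle of radius $\|\br_0\|>r_c$, so $(\br_0,\bw)\in\cP^+$. The segment
from $(\br_0,\bv_0)$ to $(\br_0,\bw)$ lies in $\cA$: on it $E<0$ because $E$ is
convex in $\bv$, and $\bh\ne0$ because $\br_0\times\bw$ is a positive multiple
of $\br_0\times\bv_0$. Now take
\[
\br(t)=\br_0+t\,\bv_0+\frac{t^2}{2\delta}(\bw-\bv_0),\qquad 0\le t\le\delta .
\]
At time $s\delta$ this arc is at $(\br_0+O(\delta),\,(1-s)\bv_0+s\bw)$,
uniformly in $s\in[0,1]$. The segment is compact and $\cA$, $\cP^+$ are open,
so every small $\delta>0$ will do.
\end{proof}

\begin{proposition}\label{PR:threshold}
For $b\in\R$ and $\bx_0\in\cP^-$, there is a number
$\alpha_b(\bx_0)\in(0,\infty)$ with the following property. For all $m_0>0$ and
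$\bx_1\in\cP^+$, the system $\Sigma_b$ has a $\tm$-admissible trajectory from
$\bx_0$ to $\bx_1$ with initial mass $m_0$ if and only if
$\tm>m_0\,\alpha_b(\bx_0)$.
\end{proposition}
\begin{proof}
Multiplying $m$ and $\bt$ by the same positive constant preserves $\Sigma_b$,
so we may take $m_0=1$. Let $S$ be the set of those $\tm>0$ for which some
$\tm$-admissible trajectory from $(\bx_0,1)$ ends in $\cP^+$. By
Proposition~\ref{PR:transfer}, such a trajectory can be continued to $\bx_1$
under the same thrust bound. It remains to show that $S=(\alpha,\infty)$ with
$0<\alpha<\infty$. The set $S$ is nonempty by Lemmas~\ref{LE:arc}
and~\ref{LE:burn}, and with any number it contains all larger ones.

\emph{$S$ has no least element.} Suppose that the thrust $\bt$ shows that
$\tm\in S$. Since $\cA$ and $\cP^+$ are open, Property~\ref{PY:continuity}
implies that for $\lambda<1$ close to $1$ the trajectory with thrust
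$\lambda\bt$ still stays in $\cA$ and ends in $\cP^+$. Thus $\lambda\tm\in S$.

\emph{The infimum of $S$ is positive.} Otherwise, for each $n$ there is a
$(1/n)$-admissible trajectory from $(\bx_0,1)$ which ends in $\cP^+$. Continue
it with zero thrust; it then satisfies $\|\br(t)\|>r_c$ for all $t\ge0$. By
Property~\ref{PY:continuity}, these trajectories converge to the uncontrolled
one on $[0,t_p(\bx_0)]$. Hence $r_p(\bx_0)\ge r_c$, contrary to
$\bx_0\in\cP^-$.
\end{proof}

\noindent Taking $b=\beta$ gives the second result of Ref.~\cite{CC}.

\begin{corollary}\label{CO:OIP}
Let $\bx_i\in\cP^-$ and $m_i>0$, and put
$\tau_*=m_i\,\alpha_\beta(\bx_i)>0$. For every $\bx_f\in\cP^+$:
\begin{description}
\item[1)] if $\tm>\tau_*$, OIP has a solution with initial mass $m_i$;
\item[2)] if $\tm\le\tau_*$, it has no solution with initial mass $m_i$.
\end{description}
\end{corollary}

\subsection{Controllability for DOP}

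A curve $(\bx(t),m(t))$ on $[0,t_f]$ is a trajectory of $\Sigma_\beta$ with
thrust $\bt(t)$ if and only if
\begin{equation}\label{EQ:reverse}
\big(\bar{\bx}(t_f-t),\ m(t_f-t)\big)
\end{equation}
is a trajectory of $\Sigma_{-\beta}$ with thrust $\bt(t_f-t)$. This is the time
reversal used in Ref.~\cite{CC}. It is checked by differentiation, and it
preserves $\tm$-admissibility.

\begin{corollary}\label{CO:DOP}
Let $\bx_f\in\cP^-$ and $m_f>0$, and put
$\tau_*=m_f\,\alpha_{-\beta}(\bar{\bx}_f)>0$. For every $\bx_i\in\cP^+$:
\begin{description}
\item[1)] if $\tm>\tau_*$, DOP has a solution with final mass $m_f$, for a
suitable initial mass;
\item[2)] if $\tm\le\tau_*$, it has no solution with final mass at least $m_f$,
whatever the initial mass.
\end{description}
\end{corollary}
\begin{proof}
By Eq.~(\ref{EQ:reverse}), solutions with final mass $M$ correspond to
$\tm$-admissible trajectories of $\Sigma_{-\beta}$ from $\bar{\bx}_f\in\cP^-$
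to $\bar{\bx}_i\in\cP^+$ with initial mass $M$. By
Proposition~\ref{PR:threshold}, these exist if and only if
$\tm>M\alpha_{-\beta}(\bar{\bx}_f)$. Both assertions follow.
\end{proof}

\noindent In other words, a satellite of dry mass $m_f$, whose load of fuel may
be chosen freely, can be brought to $\bx_f$ exactly when $\tm>\tau_*$.

\section{An example for DOP}\label{SE:Example}

The final mass in Corollary~\ref{CO:DOP} cannot be replaced by the initial one.
A satellite in $\cP^+$ can burn fuel for as long as it likes before descending,
and once it is light enough any engine suffices.

\begin{proposition}\label{PR:example}
If the final mass is only required to be positive, DOP has a solution for every
$\tm>0$, every initial mass $m_i>0$, and all $\bx_i\in\cP^+$, $\bx_f\in\cP^-$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{LE:burn} to $\bar{\bx}_f$ and reverse time. This gives a
descent arc in $\cA$ from some $\bx_d\in\cP^+$ to $\bx_f$. Let $U>0$ bound the
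norm of its control acceleration.

Fix $q>r_c$, choose $e\in(0,1)$ with $m_i\mu e/q^2\le\tm$, and consider the
forced circular motion
\[
\br(t)=q\,(\cos\nu t,\ \sin\nu t,\ 0),\qquad \nu=\sqrt{\mu(1+e)/q^3}.
\]
At each instant $(\br,\dot{\br})$ has the form (\ref{EQ:perigee}), so it lies
in $\cP^+$. The control acceleration $\bu=-\mu e\,\br/q^3$ has constant norm
$\mu e/q^2$. By Eq.~(\ref{EQ:mass}), a satellite of mass at most $m_i$ can
follow this motion indefinitely with $\|\bt\|\le\tm$, and its mass tends to
zero.

Go from $\bx_i$ to $(\br(0),\dot{\br}(0))$ by Corollary~\ref{CO:OTP}, follow
the circle until $m\le\tm/U$, and go to $\bx_d$ by Corollary~\ref{CO:OTP}
again. Then fly the descent arc. The mass never increases, so the thrust on
this last arc is at most $mU\le\tm$.
\end{proof}

\noindent Thus, under the convention of Remark~\ref{RE:mass}, part~1) of
Corollary~3 in Ref.~\cite{CC} holds for every positive thrust, and part~2)
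fails for every positive limiting value. This does not bear on the numerical
example for DOP in that paper, where the mass is fixed at the start of a single
final burn.

\section{Conclusion}\label{SE:Conclusion}

When the thrust can point in any direction, controllability of the Keplerian
motion comes down to two curves. A slowly deformed ellipse joins any two orbits
of $\cP^+$ with arbitrarily small thrust, and a short parabola leads from
$\cP^-$ to $\cP^+$ with finite thrust. Continuous dependence on the thrust then
shows that the limiting value is positive and is not attained, for OIP with a
given initial mass and for DOP with a given final mass. For DOP with a given
initial mass and a free final mass, the limiting value is zero. The method does
not cover engines with restricted thrust directions, for which general results
such as those of Refs.~\cite{Bonnard,CDHP} are available.

\end{document}
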